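\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\zRR}{z_{\mathrm{RR}}}
\newcommand{\Root}{\operatorname{root}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\title{Second-Order Optimality of LZRR on Positive Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
LZRR is a greedy parsing that may copy a phrase from either side, as long as the copy closes no
cycle. Its number of phrases $\zRR$ can exceed the LZ77 size $z$ by a logarithmic factor, yet on
benchmarks it is about five percent smaller. We determine what happens on random input. Draw a string
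of length $n$ from a fixed finite-order Markov source with positive transition probabilities, and let
$b$ be the size of its smallest bidirectional macro scheme. We find the second-order terms of $b$,
$\zRR$, and $z$. With high probability, $\zRR/b=1+o(1/\ln n)$ under every tie-breaking rule. If the
source is also nonlattice, as almost all are, then $z/b=1+(1+o(1))/\ln n$. For these sources, right
references thus save a $1/\ln n$ fraction of the LZ77 phrases whatever the entropy, and LZRR obtains
asymptotically all of this saving. The same statements hold for every version history that ends in
the random string and has at most $n/\ln^{15}n$ versions and edits in total.
\end{abstract}

\section{Introduction}

Dictionary compressors describe a string by pointers between equal substrings. In
LZ77~\cite{ziv1977}, every pointer leads to the left, and the greedy parsing has the fewest phrases
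under this restriction. We denote its size by $z(T)$. A bidirectional macro scheme (BMS) may also
point to the right, provided that no character depends on itself~\cite{storer1982}. The minimum size
$b(T)$ of a BMS is a basic measure of repetitiveness, and it can be smaller than $z(T)$ by a
logarithmic factor~\cite{navarro2021}. Computing it is NP-hard~\cite{storer1982}. Shibata and
Bannai~\cite{shibata2026} recently gave exponential-time exact and approximation algorithms, and they
note that no polynomial-time constant-factor approximation is known.

LZRR, due to Nishimoto and Tabei~\cite{nishimoto2022}, is the natural greedy algorithm for this
problem. It works from left to right and always takes a longest copy that keeps the references
acyclic. We write $\zRR^\tau(T)$ for its size when a rule $\tau$ breaks ties between sources. In their
experiments, LZRR produced about five percent fewer phrases than LZ77, with little variation among
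genomes, source code, and document histories.

Worst-case analysis does not account for this observation. Fujie~\cite{fujie2026} showed that each of
LZ77 and LZRR, with its original tie-breaking rule, can be larger than the other by a factor
$\Theta(\log|T|)$. On his bit-reversal strings, the early choices of LZRR create dependency paths that
invalidate most of the long copies it needs later. He points out the contrast with the experiments and
asks about the effect of tie-breaking. This leaves two questions about ordinary inputs. How many
phrases can right references save at all? And how much of that saving does the greedy algorithm lose
to cycles?

We answer both questions for a string $X$ of length $n$ drawn from a fixed Markov source of finite
order with positive transition probabilities. The leading term is of no help here. If $h$ is the
entropy rate in nats, then $z(X)$ is asymptotic to $hn/\ln n$~\cite{ornstein1993}, and counting short
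descriptions gives the same for $b(X)$. The three measures differ only in the next term. The following
results hold with high probability, simultaneously for all tie-breaking rules, including rules that
inspect the whole input.
\begin{itemize}
\item \textbf{LZRR is optimal to second order.} There is a bounded function $\kappa$, depending only on
the source, such that both $b(X)$ and $\zRR^\tau(X)$ equal $hn/(\ln n+\kappa(\ln n)+o(1))$
(Theorem~\ref{thm:main}). In particular, $\zRR^\tau(X)/b(X)=1+o(1/\ln n)$.
\item \textbf{Right references save a $1/\ln n$ fraction.} If the source is nonlattice, which excludes
only a set of transition probabilities of measure zero, then
\[
\frac{z(X)}{b(X)}=1+\frac{1+o(1)}{\ln n}
\qquad\text{and}\qquad
\frac{z(X)-\zRR^\tau(X)}{z(X)-b(X)}=1-o(1).
\]
The constant $1$ does not depend on the alphabet, the order, or the entropy. For lattice sources it is
modified by a bounded term, which we give explicitly in the memoryless case.
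\item \textbf{The same laws hold for version histories with few edits.} Let $T$ be any concatenation of
versions that ends in $X$, with at most $n/\ln^{15}n$ versions and edits in total. Then $b(T)$,
$\zRR^\tau(T)$, and $z(T)$ obey the same formulas, with $n$ the length of the last version
(Theorem~\ref{thm:history}). The edits may be chosen adversarially, and $|T|$ may be nearly quadratic
in $n$.
\end{itemize}
To our knowledge, the second-order term of $b$ was not known even for uniformly random bits. For
comparison, the ratios $\zRR/z$ on the nine real collections in~\cite[Table~1 of the arXiv
version]{nishimoto2022} lie between $0.927$ and $0.944$, while $1-1/\ln n$ runs from $0.928$ to $0.946$
as $n$ runs from $10^6$ to $10^8$. This agreement is only suggestive: those files are not outputs of
our model, and our error terms decay slowly.

The constant has a simple origin. At position $xn$, LZ77 can search only an $x$ fraction of the string.
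Its phrase therefore carries $\ln(1/x)$ fewer nats than an unrestricted match, and
$\int_0^1\ln(1/x)\,dx=1$. The main difficulty is to prove that LZRR almost always gets the
unrestricted match (Theorem~\ref{thm:short}). Its phrases depend on the text on both sides, and we have
no bound on the lengths of its dependency paths. We show that a cycle of any length forces one of two
coincidences. Either an earlier source is nearly aligned with a phrase, or a reader who follows the
dependency path can predict about $\sqrt{\ln n}$ unread characters. Neither can happen often.

Our treatment of a single match follows earlier work. Wyner~\cite{wyner1997} applied Poisson
approximation to the phrase lengths of fixed-database LZ77 on Markov sources. The description of a
match by a renewal process stopped at a Gumbel-distributed level is used by Janson~\cite{janson2012}
for tries, and the resulting constants are familiar from the depth of suffix trees~\cite{jacquet1994}.
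The dependence between consecutive phrases through their boundary characters also arises for
LZ78~\cite{jacquet2020}. We use the dependency-graph formulation of LZRR from~\cite{fujie2026}.

\section{Preliminaries}

\subsection{Strings}
Let $\Sigma$ be a finite alphabet with at least two characters. Positions start at zero, and
$T[i..j)=T[i]\cdots T[j-1]$. For an interval $J=[i,j)$ we also write $T[J]$. We locate an occurrence of
a word by its starting position. The edit distance is denoted by $\ed$.

For a position $p$ of $T$, let $L_p$ be the longest prefix of $T[p..|T|)$ that also occurs at a
position smaller than $p$. Define $R_p$ in the same way with positions larger than $p$, and let $M_p$
be the longer of the two.

\subsection{Bidirectional macro schemes}
Consider a parsing $T=P_1\cdots P_f$, where $P_i$ starts at $p_i$ and $p_{f+1}=|T|$. Its size is $f$.
A phrase is either one explicit character or a copy of an occurrence at some $q_i\ne p_i$. For a copy,
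we call $[p_i,p_{i+1})$ its \emph{target} and $[q_i,q_i+|P_i|)$ its \emph{source}. It contributes the
edges $p_i+j\to q_i+j$, for $0\le j<|P_i|$, to the \emph{dependency graph}. The parsing is a BMS if
this graph is acyclic. In an acyclic graph $G$ with outdegrees at most one, $\Root_G(y)$ denotes the
last vertex of the maximal path from $y$.

\subsection{LZ77, LZRR, and the relaxed parsing}
All three parsings proceed from left to right and take a single explicit character when no copy is
available. At position $p$, LZ77 takes $L_p$. LZRR takes a longest \emph{valid} copy, meaning one whose
edges form no cycle together with those of the earlier phrases. The \emph{relaxed parsing} takes $M_p$
and ignores cycles. We denote its size by $\mu(T)$.

\paragraph{Example.}
For $T=\mathtt{abab}$, the relaxed parsing is $(\mathtt{ab},\mathtt{ab})$. Its phrases refer to each
other, so it is not a BMS. LZRR makes the first copy and must reject the second, which gives
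$(\mathtt{ab},\mathtt{a},\mathtt{b})$. LZ77 gives $(\mathtt{a},\mathtt{b},\mathtt{ab})$.

\medskip
The next lemma collects standard greedy arguments; see~\cite{nishimoto2022,fujie2026}.

\begin{lemma}\label{lem:greedy}
\leavevmode
\begin{enumerate}
\item[(i)] After any acyclic parsing of $T[0..p)$, every copy from a position $q>p$ is valid. Hence an
LZRR phrase starting at $p$ has length at least $|R_p|$.
\item[(ii)] If $T[0..u)$ can be cut into $k$ pieces, each of which is a single character or occurs
further to the right in $T$, then at most $k$ LZRR phrases start in $[0,u)$.
\item[(iii)] We have $\mu(T)\le b(T)\le\zRR^\tau(T)$, and no BMS with only left references is smaller
than $z(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), no earlier edge leaves a position at or after $p$. A path that uses a new edge therefore
continues along new edges only, and these strictly increase the position. For (ii) and (iii), a greedy
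phrase that starts inside a piece, or inside a phrase of the competing BMS, extends at least to its
end. So each piece or competing phrase contains at most one greedy phrase start. Finally, the LZRR
parsing is a BMS.
\end{proof}

\subsection{Markov sources}
A \emph{positive Markov source} is a stationary Markov chain of some order $r\ge1$ on $\Sigma$ in which
every transition probability is positive. We fix one for the rest of the paper. Let $\PP(w)$ be the
probability that its output begins with $w$, let $I(w)=-\ln\PP(w)$ be the \emph{information} of $w$,
and let $h$ be the entropy rate in nats. There are constants $0<c_0<C_0$ with the following
properties. Here and below, $c$ is a positive constant that may change from line to line.
\begin{enumerate}
\item[(S1)] Adding one character at either end of a word increases its information by an amount in
$[c_0,C_0]$. Moreover, $|I(vw)-I(v)-I(w)|\le C_0$.
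\item[(S2)] Conditioned on any characters outside an interval of length $|w|$, the interval spells $w$
with probability $O(\PP(w))$.
\item[(S3)] The continuations of any two pasts can be coupled to agree from the $j$th character onward
with probability $1-O(e^{-cj})$. Thus, given the past, $w$ occurs $j$ positions later with probability
$(1+O(e^{-cj}))\PP(w)$.
\end{enumerate}
Indeed, each difference in (S1) depends on at most $r$ characters on either side of the junction, so it
takes finitely many values. Property (S2) follows from the last bound in (S1). For (S3), two
independent continuations produce the same next $r$ characters with probability bounded away from
zero, and can then be kept together.

For an infinite output $\omega$ and $x\le y$, define the \emph{context} and the \emph{weight} by
\[
u_x=\omega[x..x+r),\qquad W(x,y)=I(\omega[x..y+r))-I(u_y).
\]
By (S1), $W(x,y)=I(\omega[x..y))+O(1)$. By the Markov property, weights are additive:
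$W(x,y)+W(y,y')=W(x,y')$. The mean of $W(x,y)$ is $h(y-x)$, and its variance is $O(y-x)$ by (S3).

For a nonempty word $w$, put $\beta(w)=\lim_{j\to\infty}I(w^j)/j$. The source is \emph{lattice} if all
values $\beta(w)$ lie in $d\mathbb Z$ for some $d>0$, and the largest such $d$ is its \emph{span}. In
that case $\beta(a)/\beta(a')$ is rational for any two characters $a,a'$. Lattice sources therefore
form a set of measure zero.

\subsection{Matches in a random string}
Let $X$ consist of the first $n$ characters of the output. We use the later characters when convenient,
but $L_p$, $R_p$, and $M_p$ always refer to the finite string $X$. \emph{With high probability}
(w.h.p.) means with probability tending to one as $n\to\infty$. All implicit constants and $o(1)$
bounds depend only on the Markov source, and $n$ is assumed large. Set
\[
\Lambda=\ln n,\quad \lambda=\ln\Lambda,\quad N=n/\Lambda,\quad K=\lambda^{1/10},\quad
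B=\lceil\Lambda^3\rceil,\quad \ell^*=\lceil3\Lambda/c_0\rceil.
\]
A word of information at most $2\Lambda$ is shorter than $\ell^*$. Revealing the later occurrence one
character at a time gives
\begin{equation}\label{eq:lcp}
\Pr\bigl[X[p..p+\ell)=X[q..q+\ell)\bigr]\le e^{-c_0\ell}\qquad(p\ne q).
\end{equation}

Call a word $w$ \emph{critical} if $|I(w)-\Lambda|\le20\lambda$, and \emph{periodic} if it has a period
of at most $|w|/2$. Critical words have length $\Theta(\Lambda)$. By~\eqref{eq:lcp}, the output begins
with a periodic critical word with probability $O(n^{-c})$. For $U\subseteq[0,n)$, let $D(U)$ be the
set of words that have an occurrence in $X$ lying entirely inside $U$.

\begin{lemma}\label{lem:poisson}
Let $U$ be a union of at most two intervals. If $w$ is critical and not periodic, then
$\Pr[w\notin D(U)]=e^{-|U|\PP(w)}+O(n^{-c})$.
\end{lemma}
\begin{proof}
Cut $U$ into segments of length $Q=\lceil\sqrt n\rceil$ and at most two remainders. An occurrence is
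\emph{inner} if it lies in one segment and starts at least $\Lambda^2$ positions into it. Only
$O(\sqrt n\Lambda^2)$ starting positions in $U$ are not inner, and $\PP(w)\le\Lambda^{20}/n$. We may
therefore ignore the other occurrences.

Condition on the text before a segment. By (S3), its expected number of inner occurrences is
$(1+O(n^{-c}))Q\PP(w)$. Given one occurrence, another one $j$ positions later is impossible if
$j\le|w|/2$. Its probability is at most $e^{-c_0|w|/2}$ if $|w|/2<j<|w|$, and $O(\PP(w))$ if
$j\ge|w|$. These bounds sum to $O(n^{-c})$ over $j\le Q$. By the Bonferroni inequalities, the segment
contains an inner occurrence with conditional probability $(1+O(n^{-c}))Q\PP(w)$. Multiplying over the
$|U|/Q-O(1)$ segments, and using that $xe^{-x}$ is bounded, proves the claim.
\end{proof}

Divide $[0,n)$ into \emph{blocks} of length $B$, the last of which may be shorter. A block is
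\emph{central} if it lies in $[n/\lambda^2,\,n-n/\lambda^2]$. It is \emph{normal} if each of its
positions $p$ satisfies the following conditions.
\begin{enumerate}
\item[(N1)] Both $I(L_p)$ and $I(R_p)$ lie in $[\Lambda-5\lambda,\Lambda+10\lambda]$.
\item[(N2)] No word of information at least $\Lambda-5\lambda$ occurs both at $p$ and at another
position within distance $3B$.
\end{enumerate}
A block is \emph{regular} if it is central and normal, and $I(R_p)\ge\Lambda-K$ at all of its positions.

\begin{lemma}\label{lem:typical}
W.h.p.\ the following statements hold, in which case we call $X$ \emph{typical}.
\begin{enumerate}
\item[(i)] No word of length $\ell^*$ occurs twice in $X$.
\item[(ii)] Every word of information at least $\Lambda-5\lambda$ occurs at most $\Lambda^6$ times.
\item[(iii)] The blocks that are not normal cover $O(n/\Lambda^4)$ positions. The blocks that are not
regular cover $O(n/\lambda^2)$ positions.
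\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:lcp}. For (ii), it remains to consider the $n^{O(1)}$ words shorter
than $\ell^*$. Split the positions into residue classes modulo $\ell^*$. By (S2), the number of
occurrences in one class is dominated by a binomial variable of mean $O(\Lambda^4)$. It exceeds
$\Lambda^6/\ell^*$ with probability $\exp(-\Omega(\Lambda^5))$.

For (iii), fix $p\in[n/\Lambda^4,\,n-n/\Lambda^4]$. By~\eqref{eq:lcp}, (N2) fails with probability
$O(n^{-c})$. Let $w_t$ be the shortest word starting at $p$ with information at least $t$. If
$I(R_p)<t$, then $w_t\notin D([p+\ell^*,n))$. By (S2), we may treat $X[p..p+\ell^*)$ as independent of
the remaining text at the cost of a constant factor. For $|t-\Lambda|\le10\lambda$,
Lemma~\ref{lem:poisson} then gives
\[
\Pr[I(R_p)<t]=O\bigl(\exp(-(n-p-\ell^*)e^{-t-C_0})+n^{-c}\bigr).
\]
This is $O(n^{-c})$ for $t=\Lambda-5\lambda$, and the same argument applies to $L_p$. It is
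$O(\Lambda^{-10})$ for $t=\Lambda-K$ and $p\le n-n/\lambda^2$, because $e^K/\lambda^3\to\infty$. If
(N2) holds and $I(M_p)>t=\Lambda+10\lambda$, then $w_t$ has a distant occurrence. By (S2), this has
probability $O(ne^{-t})=O(\Lambda^{-10})$. Thus each block in the respective range fails with
probability $O(\Lambda^{-7})$, and Markov's inequality gives (iii).
\end{proof}

For the application to version histories, we allow LZRR to misbehave on a small part of the string.

\begin{definition}[Faults]\label{def:faults}
An \emph{LZRR parsing with faults} is a BMS for $X$ together with a set $Z$ of blocks that cover at most
$n/\Lambda^3$ positions. Every phrase starting outside $Z$ must obey the LZRR rule, given the phrases
before it, with ties broken arbitrarily.
\end{definition}

Taking $Z=\emptyset$ covers every rule $\tau$. A phrase is \emph{normal} or \emph{regular} if it starts
in a normal or regular block, respectively, outside $Z$. We use the same terms for LZ77 and the relaxed
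parsing, with $Z=\emptyset$. Lemmas~\ref{lem:greedy}(i) and~\ref{lem:typical} immediately give the
following.

\begin{property}\label{prop:phrases}
If $X$ is typical, then each of these parsings satisfies the following statements.
\begin{enumerate}
\item[(i)] Every phrase is shorter than $\ell^*$.
\item[(ii)] A normal phrase is a copy of length $\Theta(\Lambda)$ with information in
$[\Lambda-5\lambda,\Lambda+10\lambda]$. It has at most $\Lambda^6$ occurrences, and its other
occurrences are at distance greater than $3B$. A regular LZRR phrase has information at least
$\Lambda-K$.
\item[(iii)] There are $O(N)$ phrases. Of these, $O(N/\lambda^2)$ are not regular and $O(n/\Lambda^3)$
are not normal.
\end{enumerate}
\end{property}

\section{When Cycles Shorten an LZRR Phrase}

Call a phrase $P_i$ \emph{shortened} if $P_i\ne M_{p_i}$. We show that such phrases make up a vanishing
fraction of the parsing.

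\begin{theorem}[Cycles are rare]\label{thm:short}
W.h.p.\ every LZRR parsing with faults of $X$ has $O(N\ln\lambda/\lambda)$ shortened phrases.
\end{theorem}

We cannot reveal $X$ in step with the algorithm, since even its first phrase depends on the whole
string. Instead, we attach a short description to each parsing, fix the description, and only then read
$X$ from left to right. A union bound over descriptions handles all tie-breaking rules at once. We
apply this idea twice, with different descriptions.

Let $\Delta=\lceil\sqrt\Lambda\rceil$. A phrase $P_i$ is \emph{hit} if some copy phrase $P_j$ has a
source start $q_j>p_j$ with $|q_j-p_i|\le\Delta$. This is the situation in the example $\mathtt{abab}$,
where a later phrase starts at the source of an earlier one.

\begin{lemma}\label{lem:hit}
W.h.p.\ every LZRR parsing with faults has $O(N\ln\lambda/\lambda)$ hit phrases.
\end{lemma}
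\begin{proof}
On a typical string, one source hits at most one normal phrase, since normal phrases are longer than
$2\Delta$. By Property~\ref{prop:phrases}(iii), it suffices to count normal phrases that are hit by
regular phrases.

We describe positions by the information that precedes them. Put
\[
\theta(x)=\lfloor I(X[0..x))/c_0\rfloor,\qquad x(a)=\min\{x:\theta(x)\ge a\}.
\]
Each character increases $\theta$ by at least $1$ and at most $C_1=\lceil C_0/c_0\rceil$. Hence
$x(\theta(p))=p$, and $x(a)$ is a stopping time for each fixed $a$. The \emph{signature} of a parsing
is the sequence $a_i=\theta(p_i)$. On a typical string, it starts at zero and has $O(N)$ terms. Its
differences are $\Lambda/c_0+O(\lambda)$, apart from $O(n/\Lambda^3)$ differences that are $O(\Lambda)$.
There are $\exp(O(N\ln\lambda))$ increasing integer sequences of this form.

Fix one such sequence, without conditioning on $X$, and set $Q_j=X[x(a_j)..x(a_{j+1}))$. Let $A_i$ be
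the event that there are integers $a$ and $j$ satisfying
\[
|a-a_i|\le C_1\Delta,\qquad a_{j+1}\le a,\qquad I(Q_j)\ge\Lambda-K,\qquad |Q_j|\le\ell^*,
\]
such that $Q_j$ occurs at $x(a)$. At time $x(a)$, all eligible words $Q_j$ have been read. By (S2), each
occurs next with probability $O(e^K/n)$. Summing over $a$ and $j$, we find that the probability of
$A_i$, given the text before $x(a_i-C_1\Delta)$, is
\[
O(\Delta Ne^K/n)\le\Lambda^{-1/3}.
\]
The event $A_i$ is determined by the text before $x(a_i+C_1\Delta)+\ell^*$. If
$a_{i'}\ge a_i+2C_1\ell^*$, this position is at most $x(a_{i'}-C_1\Delta)$. So for any $k$ indices whose
values $a_i$ are at least $2C_1\ell^*$ apart, all their events hold with probability at most
$e^{-k\lambda/3}$. Take a union bound over the sequences and the $2^{O(N)}$ index sets. W.h.p., every
such set whose events all hold has size $O(N\ln\lambda/\lambda)$.

Now consider an actual parsing and its signature, so that $Q_j=P_j$. If a regular phrase $P_j$ hits
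$P_i$, then $q_j>p_j+3B>p_{j+1}$, and $A_i$ holds with $a=\theta(q_j)$. Each normal phrase advances
$\theta$ by $\Omega(\Lambda)$. Hence a constant fraction of the normal phrases hit in this way have the
required spacing, which proves the lemma.
\end{proof}

We turn to the remaining cycles. Call $P_i$ \emph{isolated} if the following conditions hold:
$P_{i-2}$, $P_{i-1}$, and $P_i$ are normal; neither $P_{i-2}$ nor $P_i$ is hit; and every phrase whose
source meets $[p_{i-1},p_{i+1}]$ is normal. For a position $t$, let $G_t$ be the graph on $[0,t)$
formed by the copy phrases whose target and source both lie in $[0,t)$. Set
$\Delta_0=\lfloor c_0\Delta/(2C_0)\rfloor$.

\begin{definition}[Prediction]\label{def:predict}
Let $G$ be an acyclic graph on $[0,t)$ with outdegrees at most one. We say that $G$ \emph{predicts at
$t$} if there are disjoint intervals $A,J\subseteq[t,t+3\ell^*)$ with $|J|=\Delta_0$, and integers
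$q,j,y'$, such that
\begin{enumerate}
\item[(i)] $q$ is one of the first $\Lambda^6$ occurrences of $X[A]$ in $X[0..t)$;
\item[(ii)] $0\le j\le\ell^*$, $q+j<t$, and $|y'-\Root_G(q+j)|\le\ell^*$;
\item[(iii)] $X[J]$ occurs in $X[0..t)$ at position $y'$.
\end{enumerate}
\end{definition}

In words, we look up $X[A]$ in the earlier text, follow the known references as far as they go, and
find $X[J]$ near the point where they stop.

\begin{lemma}\label{lem:cycle}
Let $X$ be typical. If an isolated phrase $P_i$ is shortened, then $G_t$ predicts at $t=p_{i-1}$.
\end{lemma}
\begin{proof}
We first show that occurrences of normal phrases cannot be deeply nested. If $[u,u')$ and $[v,v')$ are
such occurrences, then
\begin{equation}\label{eq:nest}
v>u+\Delta\quad\Longrightarrow\quad v'\ge u'+\Delta_0.
\end{equation}
Otherwise (S1) would give $I(X[v..v'))\le I(X[u..u'))+C_0\Delta_0-c_0\Delta$. The two information
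values would then differ by at least $c_0\Delta/2$, whereas they differ by at most $15\lambda$.

Let $q\ne p_i$ be an occurrence of $M_{p_i}$. Copying $|P_i|+1$ characters from $q$ was invalid, so
$q<p_i$ by Lemma~\ref{lem:greedy}(i). By (N2), $q<p_i-3B$, and hence $q+\ell^*<t$. The cycle created by
this copy contains a new edge $p_i+j\to q+j$ with $0\le j\le|P_i|$. From there up to the next new edge,
it follows a path of earlier edges from $q+j$ to a position in $[p_i,p_{i+1}]$. Every vertex of this
path is at most $p_{i+1}$.

The path passes through $y=\Root_{G_t}(q+j)<t$ and continues beyond it. Since $t$ is a phrase boundary,
$y$ lies in a copy phrase whose target is contained in $[0,t)$. That phrase does not belong to $G_t$,
so its source $S=[s,s')$ satisfies $s'>t$. In particular, its source starts to the right of its target.
The successor of $y$ lies in $S$, so $s\le p_{i+1}$. Thus $S$ meets $[t,p_{i+1}]$, and the phrase is
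normal. Since $P_{i-2}$ and $P_i$ are not hit,
\[
|s-p_{i-2}|>\Delta\qquad\text{and}\qquad|s-p_i|>\Delta.
\]
The phrase $P_{i-2}$ ends at $t<s'$, so~\eqref{eq:nest} rules out $s<p_{i-2}-\Delta$. Therefore
$s>p_{i-2}+\Delta$, and~\eqref{eq:nest} gives $s'\ge t+\Delta_0$.

\emph{Case (1): $s>p_i+\Delta$.} By~\eqref{eq:nest}, $s'\ge p_{i+1}+\Delta_0$. Let $J$ consist of the
last $\Delta_0$ positions of $S$.

\emph{Case (2): $s<p_i-\Delta$.} Let $J$ consist of the $\Delta_0$ positions starting at $\max\{s,t\}$.
They lie in $S$ and before $p_i$, because $\Delta_0\le\Delta$ and normal phrases are longer than
$\Delta$.

In both cases, $J\subseteq S\cap[t,t+3\ell^*)$, and $J$ is disjoint from $A=[p_i,p_{i+1})$. The word
$X[J]$ also occurs in the target corresponding to $S$. That target lies in $[0,t)$, contains $y$, and is
shorter than $\ell^*$. Finally, $P_i$ has at most $\Lambda^6$ occurrences. All conditions of
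Definition~\ref{def:predict} follow.
\end{proof}

\begin{lemma}\label{lem:isolated}
W.h.p.\ every LZRR parsing with faults has $O(N\lambda/\Delta)$ isolated shortened phrases.
\end{lemma}
\begin{proof}
For each copy phrase, make a record with four fields: the larger start $v$ of its target and source,
its length $\ell$, a bit telling which of the two starts at $v$, and the rank of the smaller start
among the occurrences of $X[v..v+\ell)$, counted from the left. List the records in nondecreasing order
of $v$.

On a typical string, the list belongs to a fixed family of $\exp(O(N\lambda))$ lists. Indeed, the
values $v$ can be chosen in $\binom{n+O(N)}{O(N)}=\exp(O(N\lambda))$ ways. The other fields have
$O(\Lambda^7)$ possible values for a normal phrase. Choosing which records belong to the remaining
phrases, and filling them in, contributes a factor $2^{O(N)}n^{O(n/\Lambda^3)}$.

Fix a list from this family, again without conditioning on $X$. For each $t$, decode the records with
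$v+\ell\le t$ against $X[0..t)$ to obtain a graph $\widehat G_t$. If decoding fails, or the result has a
cycle or an outdegree above one, let $\widehat G_t$ have no edges. This graph is a function of
$X[0..t)$. For the list of an actual parsing, it equals $G_t$.

We bound the probability that $\widehat G_t$ predicts at $t$, given $X[0..t)$. There are
$O(\Lambda^{11})$ choices for $A$, $J$, the rank of $q$, the offset $j$, and the difference between
$y'$ and the root. For each choice, the characters outside $J$ determine $q$, then the root, then $y'$,
and hence the word that $J$ must spell. By (S1) and (S2), the total conditional probability is
\[
O(\Lambda^{11}e^{-c_0\Delta_0})\le e^{-c\Delta}.
\]
The event is determined by $X[0..t+3\ell^*)$. So predictions occur at $k$ given positions, spaced at
least $3\ell^*$ apart, with probability at most $e^{-ck\Delta}$. There are $\exp(O(N\lambda))$ subsets
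of $[0,n)$ with this spacing. By a union bound over lists and subsets, w.h.p.\ every such set of
predictions has size $O(N\lambda/\Delta)$.

By Lemma~\ref{lem:cycle}, each isolated shortened phrase gives a prediction at the start of the
preceding normal phrase. These starts are $\Omega(\Lambda)$ apart, so a constant fraction of them have
the required spacing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
A phrase that is hit or not normal violates the first two conditions of isolation for at most three
indices. Its source, if any, is shorter than $\ell^*$, so it meets $O(1)$ intervals $[p_{i-1},p_{i+1}]$
with $P_{i-1}$ and $P_i$ normal. By Property~\ref{prop:phrases} and Lemma~\ref{lem:hit}, only
$O(N\ln\lambda/\lambda)$ phrases are not isolated. Lemma~\ref{lem:isolated} bounds the shortened
phrases among the rest.
\end{proof}

\section{When the Input Is a Random String}

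We now count the phrases.

\begin{theorem}[Second-order sizes]\label{thm:main}
For every positive Markov source there is a bounded function $\kappa$ such that the following
statements hold w.h.p.
\begin{enumerate}
\item[(i)] The values $\mu(X)$ and $b(X)$, and the size of every LZRR parsing with faults, all equal
\[
\frac{hn}{\ln n+\kappa(\ln n)+o(1)}.
\]
\item[(ii)] With $\bar\kappa(s)=\int_0^1\kappa(s+\ln x)\,dx$, we have
\[
z(X)=\frac{hn}{\ln n-1+\bar\kappa(\ln n)+o(1)}.
\]
\end{enumerate}
Hence $\zRR^\tau(X)/b(X)=1+o(1/\ln n)$ for all $\tau$ simultaneously. If the source is nonlattice, then
$\kappa(s)$ converges as $s\to\infty$, and $z(X)/b(X)=1+(1+o(1))/\ln n$.
\end{theorem}

The weights of the phrases of any parsing sum to $W(0,n)$, which is close to $hn$. It therefore
suffices to find the average weight of a phrase up to $o(1)$. We do this for one idealized match, then
for one real match, and then for the phrases of a block.

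Let $\omega$ be an output of the Markov source. Let $\xi$ be an independent Gumbel variable, so that
$\Pr[\xi<x]=\exp(-e^{-x})$ and $\E\xi$ is Euler's constant $\gamma$. Write $I_j=I(\omega[0..j))$, and
let $\nu(t)=\max\{j:I_j\le t\}$, with $\nu(t)=0$ for $t<0$. For $s\ge s_0=(r+1)C_0$, the \emph{ideal
match length} at level $s$ is $\nu=\nu(s+\xi)$. It satisfies
\begin{equation}\label{eq:ideal}
\Pr[\nu\ge j\mid\omega]=1-\exp(-e^{s-I_j})\quad(j\ge1),\qquad |W(0,\nu)-s|\le|\xi|+O(1).
\end{equation}
For contexts $u,v\in\Sigma^r$, define
\[
m_s(u)=\E[W(0,\nu)-s\mid u_0=u],\qquad \Pi_s(u,v)=\Pr[u_\nu=v\mid u_0=u].
\]
All entries of $\Pi_s$ are at least a constant $c>0$. To see this, let $j>r$ be the first index with
$I_j\ge s$. With probability at least $e^{-rC_0}$ we have $u_j=v$. The interval $[I_j,I_{j+1})$ has
length at least $c_0$ and lies in $[s,s+2C_0]$, so it contains $s+\xi$ with probability bounded away
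from zero.

Let $\pi_s$ be the stationary distribution of $\Pi_s$, and set
\[
\kappa(s)=\sum_u\pi_s(u)m_s(u),\qquad g_s=\sum_{i\ge0}\bigl(\Pi_s^im_s-\kappa(s)\bigr).
\]
Put $\kappa(s)=\kappa(s_0)$ for $s<s_0$. By~\eqref{eq:ideal}, $m_s$ is uniformly bounded, and the series
converges at a uniform geometric rate. So $\kappa$ and $g_s$ are uniformly bounded. Define the
\emph{score} of an interval by
\[
V_s(x,y)=W(x,y)-s-\kappa(s)+g_s(u_y)-g_s(u_x).
\]
The terms involving $g_s$ telescope along a parsing. Their purpose is to remove the dependence on the
initial context: since $g_s=m_s-\kappa(s)+\Pi_sg_s$,
\begin{equation}\label{eq:zero}
\E[V_s(0,\nu)\mid u_0=u]=0\qquad\text{for every }u.
\end{equation}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is Lipschitz. For a nonlattice source, it converges as $s\to\infty$. For a
memoryless source, with $h_2=\sum_{a\in\Sigma}\PP(a)\ln^2\PP(a)$,
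\[
\kappa(s)=\gamma-\frac{h_2}{2h}+\psi(s)+o(1),
\]
where $\psi=0$ in the nonlattice case and $\psi(s)=d/2-\E[(s+\xi)\bmod d]$ if the span is $d$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $\xi$. Both $m_s$ and $\Pi_s$ are integrals against $\varphi(t-s)$.
By~\eqref{eq:ideal} and $\int(1+|x|)|\varphi'(x)|\,dx<\infty$, they have bounded derivatives in $s$. The
stationary distribution is a Lipschitz function of a matrix whose entries are at least $c$. This
proves the first claim.

Consider the bounded right-continuous process $t\mapsto W(0,\nu(t))-t$ for $t\ge0$. Once $\nu(t)\ge r$,
its value depends only on $t-I_{\nu(t)}$ and $\omega[\nu(t)-r..\nu(t)+r)$. Fix a word $v$ of length
$2r$. The process regenerates at the times $I_j$ with $\omega[j-r..j+r)=v$, and its cycle length has
finite mean. If all cycle lengths lay in $d\mathbb Z$, comparing the words $vw^jv$ and $vw^{j+1}v$ for
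large $j$ would give $\beta(w)\in d\mathbb Z$ for every $w$. So the cycle length is nonlattice whenever
the source is. A regenerative process with right-continuous paths and a nonlattice cycle length of
finite mean has a limiting distribution that does not depend on the initial
delay~\cite[Theorem~VI.1.2]{asmussen2003}. By dominated convergence, all $m_s(u)$ then tend to the same
limit, and so does $\kappa(s)$.

For a memoryless source, $(I_j)$ is a renewal process whose increments have mean $h$ and second moment
$h_2$, and $t-W(0,\nu(t))=t-I_{\nu(t)}$ is its age. By the renewal theorem
(see~\cite{asmussen2003,janson2012}), the expected age is $h_2/(2h)+o(1)$ in the nonlattice case and
$h_2/(2h)-d/2+(t\bmod d)+o(1)$ for span $d$, whatever the initial context. Substituting $t=s+\xi$ gives
the formula.
\end{proof}

Fix a central block $[a,a+B)$. We consider two settings, each with a dictionary $D=D(U)$:
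\[
\text{\emph{two-sided}: } U=[0,a)\cup[a+2B,n),\ s=\Lambda;\qquad
\text{\emph{left}: } U=[0,a),\ s=\ln a.
\]
In both, $\Lambda-2\ln\lambda\le s\le\Lambda$ and $|U|=e^s(1+O(n^{-c}))$. If the block is normal and
contains $p$, then by (N2) the longest word of $D$ starting at $p$ is $M_p$ in the two-sided setting and
$L_p$ in the left setting.

Let $\omega$ be independent of $X$, and let $\nu_D$ be the length of its longest prefix in $D$. Write
$[x]_H=\max\{-H,\min\{x,H\}\}$, and put
\[
F_{u,H}(D)=\E\bigl[\,[V_s(0,\nu_D)]_H\bigm|D,\ u_0=u\bigr].
\]

\begin{lemma}\label{lem:dictionary}
In either setting, with probability $1-O(n^{-c})$, we have $|F_{u,H}(D)|\le1/K$ for all contexts $u$
and both $H\in\{2K,11\lambda\}$.
\end{lemma}
\begin{proof}
We have $V_s(0,j)=I_j-s+O(1)$. So $[V_s(0,j)]_H$ equals $-H$ up to the first critical prefix of $\omega$,
and equals $H$ from the last critical prefix onward. Since $D$ is closed under prefixes, the truncated
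score depends on $D$ only through which of these $O(\lambda)$ prefixes it contains.

With probability $1-O(n^{-c})$, none of them is periodic. In that case, Lemma~\ref{lem:poisson}
and~\eqref{eq:ideal} show that $\Pr[\nu_D\ge j\mid\omega]$ and $\Pr[\nu\ge j\mid\omega]$ differ by
$O(n^{-c})$ for each critical length $j$. Therefore
\[
\E F_{u,H}(D)=\E\bigl[\,[V_s(0,\nu)]_H\bigm|u_0=u\bigr]+O(n^{-c})=O(e^{-H})+O(n^{-c}).
\]
The last step uses~\eqref{eq:ideal}, \eqref{eq:zero}, and the exponential tails of $\xi$.

Changing one character of $X$ adds or removes $O(\Lambda^2)$ critical words of $D$. Each is a prefix of
$\omega$ with conditional probability $O(\Lambda^{20}/n)$. Hence $F_{u,H}(D)$ changes by
$O(\Lambda^{23}/n)$. Reveal $X$ one character at a time. By (S3), the continuations of two possible
characters can be coupled to differ in $O(1)$ positions in expectation. The Doob martingale of
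$F_{u,H}(D)$ thus has increments $O(\Lambda^{23}/n)$, and its variance is $O(\Lambda^{46}/n)$.
Chebyshev's inequality finishes the proof.
\end{proof}

A \emph{walk} in the block is a sequence $a\le x_0<\cdots<x_f$ with $x_{f-1}<a+B$, in which every
\emph{step} $X[x_i..x_{i+1})$ has information in $[\Lambda-5\lambda,\Lambda+10\lambda]$. A step is
\emph{greedy} if it is the longest word of $D$ starting at $x_i$. With $f_0=B/\Lambda$, a walk has
$O(f_0)$ steps. Its \emph{excess} is
\[
\sum_{i<f}\bigl(W(x_i,x_{i+1})-s-\kappa(s)\bigr)=\sum_{i<f}V_s(x_i,x_{i+1})+O(1).
\]
One shortened phrase shifts all later phrase starts, so it is not enough to bound its direct loss. Part
(iii) below shows that a few such shifts cannot steer the walk toward poor matches.

\begin{lemma}\label{lem:block}
In either setting, the following statements hold with probability $1-O(1/\Lambda)$.
\begin{enumerate}
\item[(i)] $|W(a,a+B)-hB|\le B/\Lambda$.
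\item[(ii)] Every walk with only greedy steps has excess $O(f_0/K)$ in absolute value.
\item[(iii)] Every walk with at most $f_0/K^5$ nongreedy steps, all of whose steps have information at
least $\Lambda-K$, has excess at least $-O(f_0/K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Chebyshev's inequality. Parts (ii) and (iii) depend only on $D$ and $X[a..a+2B)$. By (S2),
we may replace this substring by the beginning of an independent output $\omega$, at the cost of a
constant factor in the failure probability. Fix a dictionary $D$ as in Lemma~\ref{lem:dictionary}.

A \emph{plan} specifies $x_0$, the number $f=O(f_0)$ of steps, and which steps are greedy. For each
other step it gives a number $j=O(\lambda)$, meaning that the step is the $j$th shortest word at the
current position with information at least $\Lambda-5\lambda$. Every walk results from a plan.

Execute a fixed plan on $\omega$. Each $x_i+r$ is a stopping time, since the end of a greedy step is
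known after one further character. Given the characters read up to that time, the text from $x_i$
onward is an output conditioned on its initial context $u_{x_i}$. So the terms
\[
[V_s(x_i,x_{i+1})]_H-F_{u_{x_i},H}(D),
\]
taken over the greedy steps, are martingale differences bounded by $2H$. By the Azuma--Hoeffding
inequality, their sum exceeds $f_0/K$ in absolute value with probability at most
\begin{equation}\label{eq:azuma}
2\exp\bigl(-cf_0/(KH)^2\bigr).
\end{equation}
Outside this event, the truncated scores of the greedy steps sum to $O(f_0/K)$ in absolute value.

For (ii), take $H=11\lambda$. No score on a walk is then affected by truncation. There are $O(B^2)$
plans and $f_0\ge\Lambda^2$, so~\eqref{eq:azuma} suffices for a union bound.

For (iii), take $H=2K$. There are $O(B^2)\exp(O(f_0K^{-5}\ln\lambda))$ plans, and~\eqref{eq:azuma} is
$2\exp(-cf_0K^{-4})$. Since $\ln\lambda=o(K)$, the union bound again succeeds. Every score on such a
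walk is at least $-K-O(1)\ge-H$, so truncation can only decrease it. The nongreedy steps contribute at
least $-2f_0/K^4$ in total. This gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
W.h.p., $X$ is typical, Theorem~\ref{thm:short} applies, and $W(0,n)=hn+O(n^{2/3})$. Call a block
\emph{good} if it is regular and satisfies Lemma~\ref{lem:block} in both settings. By Markov's
inequality, w.h.p.\ the other blocks cover $O(n/\lambda^2)$ positions.

For any of our parsings, write $W_i=W(p_i,p_{i+1})$. By Property~\ref{prop:phrases}, the phrases that
start in $Z$ or in a block that is not good satisfy
\begin{equation}\label{eq:bad}
\sum\bigl(|W_i-\Lambda|+1\bigr)
=O(n/\Lambda^3)\cdot O(\Lambda)+O(N/\lambda^2)\cdot O(\lambda)=o(N).
\end{equation}
In every other block, the phrases starting there form a walk.

\emph{The relaxed parsing.} All steps are greedy in the two-sided setting. Summing
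Lemma~\ref{lem:block}(ii) over the good blocks and using~\eqref{eq:bad}, we obtain
\[
\mu(X)\bigl(\Lambda+\kappa(\Lambda)\bigr)=hn+o(N).
\]

\emph{LZRR with faults.} In the two-sided setting, the nongreedy steps are the shortened phrases.
Consider the good blocks outside $Z$ in which more than $f_0/K^5$ shortened phrases start. By
Theorem~\ref{thm:short}, they contain $O(K^5N\ln\lambda/\lambda)=O(N\ln\lambda/K^5)$ phrase starts in
total. Each of these phrases has $W_i-\Lambda-\kappa(\Lambda)\ge-O(K)$, so together they contribute at
least $-o(N)$. Lemma~\ref{lem:block}(iii) applies to the other good blocks outside $Z$. A parsing of
size $f$ therefore satisfies
\[
f\bigl(\Lambda+\kappa(\Lambda)\bigr)\le hn+o(N).
\]
Since $\mu(X)\le b(X)\le f$, part (i) follows.

\emph{LZ77.} All steps are greedy in the left setting. In a good block $[a,a+B)$, each phrase has weight
$\Lambda+O(\lambda)$. By Lemma~\ref{lem:block}(i), the block contains $hf_0(1+O(\lambda/\Lambda))$
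phrase starts. By Lemma~\ref{lem:block}(ii), these phrases satisfy
\[
\sum(W_i-\Lambda)=hf_0\bigl(\ln(a/n)+\kappa(\ln a)+o(1)\bigr).
\]
The good blocks cover a $1-o(1)$ fraction of the positions, $\ln x$ is integrable on $[0,1]$, and
$\kappa$ is bounded and Lipschitz. Summing over the blocks and using~\eqref{eq:bad} thus gives
\[
hn-z(X)\Lambda=hN\left(\int_0^1\bigl(\ln x+\kappa(\Lambda+\ln x)\bigr)\,dx+o(1)\right)
=hN\bigl(-1+\bar\kappa(\Lambda)+o(1)\bigr).
\]
This is part (ii). For a nonlattice source, Lemma~\ref{lem:kappa} gives
$\bar\kappa(\Lambda)-\kappa(\Lambda)\to0$, and the last claim follows.
\end{proof}

\paragraph{Example.}
For unbiased bits, $h=d=\ln2$ and $h_2=h^2$. The Fourier series of $x\bmod d$ gives
$|\psi|\le\sum_{j\ge1}\frac{d}{\pi j}|\Gamma(1+2\pi\mathrm{i}j/d)|<2\cdot10^{-6}$. Up to $o(1)$ and an
error below $10^{-4}$ in the denominators, w.h.p.
\[
b(X)\approx\zRR^\tau(X)\approx\frac{n}{\log_2n+0.3327},\qquad z(X)\approx\frac{n}{\log_2n-1.1099}.
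\]

\section{When the Input Is a Version History}

We next transfer the result to highly repetitive strings. A \emph{history of $X$} is a string
$T=X_1\cdots X_m$ with $X_j\in\Sigma^*$ and $X_m=X$. Its \emph{cost} is
$k=m+\sum_{j<m}\ed(X_j,X_{j+1})$. The earlier versions may depend on $X$ in any way.

\begin{theorem}[Version histories]\label{thm:history}
Let $X$ have length $n$ and come from a positive Markov source. W.h.p., for every history $T$ of $X$
with cost at most $n/\ln^{15}n$ and every rule $\tau$, both $b(T)$ and $\zRR^\tau(T)$ satisfy the formula
in Theorem~\ref{thm:main}(i), and $z(T)$ satisfies the formula in Theorem~\ref{thm:main}(ii).
\end{theorem}

Assume that $X$ is typical, $m\ge2$, and $k\le n/\Lambda^{15}$. Each of the next two proofs marks $O(k)$
positions of $T$. Given the marks, call a word \emph{special} if it has length at most $\ell^*$ and some
occurrence of it in $T$ contains a marked position. There are $O(k\Lambda^2)$ special words. A position
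$p$ of $X$ is \emph{clean} if it lies in a normal block and no special word of information at least
$\Lambda-5\lambda$ occurs in $X$ at $p$. By Lemma~\ref{lem:typical}, the blocks that contain an unclean
position cover
\begin{equation}\label{eq:clean}
O(n/\Lambda^4+k\Lambda^8B)=O(n/\Lambda^4)
\end{equation}
positions. A clean position $p$ satisfies $p+3B<n$, by (N1) and (N2).

\begin{lemma}\label{lem:history-bz}
We have $b(T)\ge\mu(X)-O(n/\Lambda^4)$ and $|z(T)-z(X)|=O(n/\Lambda^4)$.
\end{lemma}
\begin{proof}
An optimal alignment cuts $X_j$ and $X_{j+1}$ into $O(1+\ed(X_j,X_{j+1}))$ pieces. Each piece is either
one unmatched character or is paired with an equal piece of the other version, and the pairing
preserves order. Mark the last position of every piece in every alignment. Composing the alignments
gives a partial map $\phi$ from positions of $T$ to positions of $X$, strictly increasing on each
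version.

Let $w$ be a word of length at most $\ell^*$ that is not special. Every occurrence of $w$ lies inside
one version, and inside a paired piece of each alignment of that version. So for each $j$, the map
$\phi$ gives an order-preserving bijection between the occurrences of $w$ in $X_j$ and those in $X$.

Let $p$ be a clean phrase start in the relaxed parsing of $X$, and let $w$ be $M_p$ extended by the next
character. This word is not special and occurs only once in $X$. In any BMS for $T$, take an occurrence
of $w$ and move it to the source for as long as it lies inside one phrase. By acyclicity, we reach an
occurrence that contains a phrase start $y$ after its first position. Then $\phi(y)\in(p,p+|M_p|]$.
These intervals are disjoint for different phrases, so~\eqref{eq:clean} gives the bound on $b(T)$.

For a clean phrase start $p$ in the LZ77 parsing of $X$, extend $L_p$ by one character instead. The
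leftmost occurrence of this word in $X$ is at $p$, so its leftmost occurrence in $T$ is mapped there by
$\phi$. That occurrence cannot lie inside one LZ77 phrase of $T$. As before,
$z(T)\ge z(X)-O(n/\Lambda^4)$.

Conversely, each such phrase $L_p$ lifts to $X_1$ together with an earlier occurrence. The lifted
phrases are disjoint and cover all but $O(n/\Lambda^4)$ positions of $X_1$, since $|X_1|\le n+k$. Store
the other positions explicitly, and parse $X_2\cdots X_m$ into $O(k)$ phrases using the alignments. All
references point left, so Lemma~\ref{lem:greedy}(iii) gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:history-rr}
For every $\tau$, there is an LZRR parsing with faults of $X$ whose size is at least
$\zRR^\tau(T)-O(k)$.
\end{lemma}
\begin{proof}
Write $T=YX$. By the alignments and Lemma~\ref{lem:greedy}(ii), only $O(k)$ LZRR phrases start in $Y$.
If a phrase crosses the end of $Y$, split it there. This time, mark the last position of every phrase
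in $Y$. Let $\rho(y)$ be the root of $y$ in the graph formed by these phrases alone. It is either a
position of $X$ or an explicit position of $Y$.

Consider an occurrence of a nonspecial word of length at most $\ell^*$. If it meets $Y$, it lies inside
one copy phrase of $Y$ and can be moved to the source. By acyclicity, repeating this step ends inside
$X$. Thus $\rho$ translates the occurrence onto an occurrence inside $X$.

Define a \emph{projected graph} on the positions of $X$. Replace each edge $x\to y$ leaving a position of
$X$ by $x\to\rho(y)$ if $\rho(y)$ is in $X$, and delete it otherwise. At every stage after $Y$ has been
parsed, a dependency graph has a cycle exactly when its projection does. So the projected graph is
acyclic, and a copy from within $X$ is valid in $T$ exactly when it is valid in the projected graph.

No phrase contains an interval $[p,p+\ell^*)$ of $X$ with $p$ clean. Indeed, that interval spells a
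nonspecial word that occurs only once in $X$. The map $\rho$ would send its source back onto it and
create a loop.

Let $Z$ consist of the blocks that contain an unclean position and the blocks immediately after them.
By~\eqref{eq:clean}, $Z$ covers at most $n/\Lambda^3$ positions. Suppose that a phrase starts at an
unclean position. By the preceding paragraph, each of its positions lies fewer than $\ell^*$ positions
after an unclean one, so the phrase is contained in $Z$. Split it into single characters, using the
projected edges as references and storing a character explicitly if it has no edge. Position $0$ of $X$
is unclean, so this also treats the remainder of a phrase that crossed the end of $Y$.

A phrase that starts at a clean position $p$ has length at least $|R_p|$ and less than $\ell^*$. It is
therefore not special, and its projected edges form one copy within $X$. It is a longest valid such
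copy, since any longer one would have been valid in $T$. The resulting BMS satisfies
Definition~\ref{def:faults}, and only the $O(k)$ phrases in $Y$ were removed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:history}]
Let $f$ be the size of the parsing from Lemma~\ref{lem:history-rr}. The two lemmas give
\[
\mu(X)-O(n/\Lambda^4)\le b(T)\le\zRR^\tau(T)\le f+O(k),\qquad z(T)=z(X)+O(n/\Lambda^4).
\]
Apply Theorem~\ref{thm:main} to $\mu(X)$, $f$, and $z(X)$. All additive errors are $o(n/\Lambda^2)$, so
they are absorbed by the $o(1)$ terms in the denominators.
\end{proof}

\section{Conclusion}

We determined the sizes of the smallest BMS, the LZRR parsing, and the LZ77 parsing to second order for
positive Markov sources and for their version histories with few edits. The cycles that cost LZRR a
logarithmic factor in the worst case affect only a vanishing fraction of its phrases on these inputs,
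whatever the tie-breaking rule. For nonlattice sources, the best possible saving over LZ77 is a
$(1+o(1))/\ln n$ fraction, and LZRR attains it.

These results concern numbers of phrases. They do not imply a corresponding saving in bits, because a
bidirectional pointer has more possible values than an LZ77 pointer near the start of the string.

Several questions remain. Our proof gives only a slow rate for $\zRR^\tau-b=o(n/\ln^2n)$, and we expect
the difference to be $O(n/\ln^3n)$. It would be useful to allow forbidden transitions and hidden Markov
sources, and to treat histories in which the edits account for most of the phrases. It is also natural
to ask for the second-order terms of other bidirectional parsings, such as the
lex-parse~\cite{navarro2021}.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by Anthropic's Claude. No experiments were run for
it; the benchmark figures are quoted from~\cite{nishimoto2022}.

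\end{document}
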